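\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Gt}{G^{(t)}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Self-Sparsity of Network Inference from Grouped Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hub Model infers a network on $n$ nodes from $T$ observed groups by maximizing a likelihood with about $n^2/2$ parameters. Zhao and Weko observed that the estimate is sparse although no penalty is used, and left the cause open. We prove three forms of this self-sparsity. For arbitrary data, the number of fractional edges at any local maximum is at most linear in the total size of the groups. For networks of maximum degree $D$ with bounded clique number or small groups, the unpenalized estimator attains the minimax rate $nD/T$ up to logarithmic factors, with no separation condition. For bounded degree networks with nondegenerate parameters, it recovers the edges and the leaders exactly from $O(n^{3/2}\log n)$ groups, and from the optimal $O(n\log n)$ groups if neighborhoods grow subexponentially.
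\end{abstract}

{\bf Keywords:} Social network analysis, Hub Model, self-sparsity, expectation-maximization algorithm, support recovery.

\section{INTRODUCTION}

In many studies of social behavior the ties of a network are never recorded. The data are a list of groups, such as the people who signed the same bill or the animals seen together. The \textit{Hub Model} of Zhao and Weko \cite{ZW} connects the groups to the network. Each group is gathered by one of its members, whose identity is hidden, and a hub $x$ includes a node $y$ with probability $A_{xy}$. The matrix $A$ is estimated by maximum likelihood.

On $n$ nodes the model has about $n^2/2$ parameters, which is often more than the number $T$ of groups. Zhao and Weko nevertheless found that the estimate is sparse and largely correct when $T$ is small. They called this \textit{self-sparsity} and left its explanation as an open problem \cite[Section 7.1]{ZW}. The problem matters because the zeros of the estimate are what a researcher reports as the structure of the network.

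We show that self-sparsity is a property of the likelihood itself, and that it is strong enough to take the place of a penalty.

\begin{enumerate}
\item \textit{For any data}, a group of size $s$ accounts for at most $3(s-1)$ fractional edges at a local maximum, although it contains $\binom s2$ pairs (Theorem \ref{T:data}). The model need not be correct.

\item \textit{For data from a sparse network}, the likelihood contains a hidden penalty on the number of edges in use (Theorem \ref{T:penalty}). If the network has maximum degree $D$ and bounded clique number, the maximum likelihood estimator (MLE) has squared Hellinger risk $O(nD\log(nT)/T)$. This holds for all tie strengths, hub probabilities and group sizes. Up to the logarithm, it is the minimax rate of an estimator that is told the graph and every hub.

\item \textit{For bounded degree networks} with nondegenerate parameters, the MLE has exactly the true edges and leaders while $T$ is still far below $n^2$ (Theorem \ref{T:exact}). No threshold is applied.
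\end{enumerate}

Earlier work has dealt with the dimension of the model by changing the estimator or restricting the model. Weko and Zhao \cite{WZ} and He et al.\ \cite{He} penalize the likelihood to select the leaders. Zhao, Bickel and Weko \cite{ZBW} prove consistency of a profile likelihood estimator when there are $o(\sqrt n)$ leaders, each separated from the others by its own set of followers. We know of no previous rate or sparsity bound for the original estimator.

Sparsity without a penalty is known in several convex problems. These include the nonparametric MLE of a mixing distribution \cite{Lindsay,PW} and nonnegative least squares \cite{SH}. The closest result is that of Bing et al.\ \cite{Bing}, who prove exact sparsity and adaptivity for the MLE of topic weights when the topics are known or separately estimated. In the Hub Model the zeros lie inside the unknown mixture components, and the likelihood is not concave.

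In the next section we recall the model and its estimating equations. The three results are then proved in turn. We close with a discussion of what remains open.

\section{HUB MODELS}

\subsection{Likelihood}

Let $V=\{1,\dots,n\}$ with $n\ge2$. The data are nonempty sets $G^{(1)},\dots,G^{(T)}\subseteq V$. A parameter $\theta=\{A,\rho\}$ consists of numbers $A_{xy}=A_{yx}\in[0,1]$ for $x\ne y$ and a probability vector $\rho$ on $V$. Hub $x$ produces the group $g$ with probability
\[
P_x(g)=\one\{x\in g\}\prod_{y\in g\setminus\{x\}}A_{xy}\prod_{y\notin g}(1-A_{xy}).
\]
The law of a group and the log likelihood are
\[
P_\theta=\sum_x\rho_xP_x,\qquad \cL(\theta)=\sum_t\log P_\theta(\Gt).
\]
An MLE $\hat\theta$ is any global maximizer of $\cL$. Local maxima are understood to have finite $\cL$.

A node is a \textit{leader} if $\rho_x>0$. An entry joining two non-leaders has no effect on $P_\theta$, so the set of \textit{edges} is
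\[
E(\theta)=\{xy: A_{xy}>0,\ \rho_x+\rho_y>0\}.
\]
An edge $e$ is \textit{fractional} if $A_e<1$. We will use the identity on which the identifiability theorem of \cite{ZW} rests. It follows directly from the definitions:
\begin{equation}\label{E:pair}
P_\theta(\{x,y\})=A_{xy}\big[P_\theta(\{x\})+P_\theta(\{y\})+P_\theta(\{x,y\})\big].
\end{equation}

\subsection{Estimating Equations}

Let $r_{tx}=\rho_xP_x(\Gt)/P_\theta(\Gt)$ be the posterior probability that $x$ is the hub of group $t$. For a pair $e=xy$, put
\[
n_{te}=(r_{tx}+r_{ty})\one\{x,y\in\Gt\},\qquad N_e=\sum_tn_{te},\qquad M_e=T(\rho_x+\rho_y).
\]
Thus $N_e$ is the posterior expected number of times that $e$ was used, and $\sum_en_{te}=|\Gt|-1$. Every local maximum satisfies
\begin{equation}\label{E:EM}
\sum_tr_{tx}=T\rho_x,\qquad N_e=M_eA_e.
\end{equation}
These are the fixed point equations of the EM algorithm in \cite{ZW}. They express stationarity in the coordinates that are not on the boundary, and they hold trivially in the others.

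\section{SELF-SPARSITY FOR ARBITRARY DATA}

If the hubs were observed, each group would reveal a star, and the MLE would have at most
\[
S=\sum_t(|\Gt|-1)
\]
edges. With hidden hubs, the EM iterates from an interior starting point give positive weight to every pair that has co-occurred. There can be $\sum_t\binom{|\Gt|}{2}$ such pairs. The following theorem shows that a maximum of the likelihood has the smaller order of edges.

\begin{theorem}\label{T:data}
For any data, every local maximum of $\cL$ has at most $3S$ fractional edges. Every MLE with the fewest leaders has at most $4S$ edges in all.
\end{theorem}

\begin{proof}
Let $F$ be the set of fractional edges of a local maximum. Let $X_t$ be a random node with law $(r_{tx})_x$. For $e=xy\in F$, define
\[
Z_{te}=\frac{\one\{X_t\in\{x,y\}\}\,\big(\one\{x,y\in\Gt\}-A_e\big)}{\sqrt{M_eA_e(1-A_e)}}.
\]
By \eqref{E:EM},
\begin{equation}\label{E:unit}
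\sum_t\EE Z_{te}^2=\frac{N_e(1-A_e)^2+(M_e-N_e)A_e^2}{M_eA_e(1-A_e)}=1.
\end{equation}

Add $w_e\sqrt{A_e(1-A_e)/M_e}$ to $A_e$ for each $e\in F$. The log likelihood changes by exactly
\[
\sum_t\log\EE\prod_{e\in F}(1+w_eZ_{te}).
\]
Let $\Sigma_t$ be the covariance matrix of $(Z_{te})_{e\in F}$. The product contains no term $w_e^2$, so by \eqref{E:unit} the Hessian at $w=0$ is $\sum_t\Sigma_t-I$. At a local maximum it is negative semidefinite, and hence $\Sigma_t\preceq I$ for every $t$. Since $X_t$ takes at most $|\Gt|$ values, $\Sigma_t$ has rank at most $|\Gt|-1$. Therefore
\begin{equation}\label{E:trace}
\tr\Sigma_t\le|\Gt|-1.
\end{equation}

To bound the means, separate the groups that contain both ends of $e$ from the others. In each class, bound the sum of squares by the square of the sum. This gives
\[
\sum_t(\EE Z_{te})^2\le\frac{N_e^2(1-A_e)^2+(M_e-N_e)^2A_e^2}{M_eA_e(1-A_e)}=2N_e(1-A_e).
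\]
Summing \eqref{E:unit} over $F$, we obtain
\[
|F|=\sum_t\tr\Sigma_t+\sum_{e\in F}\sum_t(\EE Z_{te})^2\le S+2S.
\]

Now take an MLE with the fewest leaders. We use the standard reduction for mixtures \cite{Lindsay} to show that the vectors $(P_x(\Gt))_t$ of its leaders are linearly independent. Suppose that $\sum_xc_xP_x(\Gt)=0$ for all $t$, with $c\neq0$. By \eqref{E:EM}, $\sum_tP_x(\Gt)/P_\theta(\Gt)=T$ for each leader, so $\sum_xc_x=0$. Moving $\rho$ in the direction $c$ then removes a leader without changing the likelihood, which is a contradiction.

A nonzero term in a nonzero maximal minor now assigns distinct groups $t(x)$ to the leaders, with $P_x(G^{(t(x))})>0$. Every $y$ with $A_{xy}=1$ lies in $G^{(t(x))}$. Hence at most $S$ edges have $A_e=1$.
\end{proof}

\paragraph{Remarks}
\begin{enumerate}
\item The order $S$ is sharp. Let the data consist of disjoint groups together with all singletons. Then every parameter with finite likelihood has at least $S$ fractional edges.
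\item The proof shows that a fixed point of the EM algorithm with more than $3S$ fractional edges has a direction of strictly positive curvature.
\item Some choice among maximizers is needed in the second statement. For a single group, setting all ties within it to one gives an MLE for every $\rho$ supported on the group.
\end{enumerate}

\section{ADAPTING TO SPARSE NETWORKS}

Theorem \ref{T:data} weakens as $T$ grows. We now give bounds that depend on the network and only logarithmically on $T$.

\subsection{The Hidden Penalty}

Fix a graph on $V$ and an integer $s\ge1$. The estimator knows neither. Let $V_x$ consist of $x$ and its neighbors, and let
\[
\cG=\{g:\ |g|\le s\text{ and }k\in g\subseteq V_k\text{ for some }k\}.
\]
We measure the size of the graph by
\[
\kappa=\sum_xD_x,\qquad D_x=\max\Big\{\Big|\bigcup_{k\in J}V_k\Big|:\ J\text{ is a clique},\ x\in J,\ |J|\le s\Big\}.
\]
If the graph has maximum degree $D$ and clique number $\omega$, then
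\begin{equation}\label{E:kappa}
n\le\kappa\le n(D+1)\min(\omega,s).
\end{equation}
For nonnegative functions of groups, write $h^2(P,Q)=\sum_g(\sqrt{P(g)}-\sqrt{Q(g)})^2$ and $|P|=\sum_gP(g)$. The \textit{effective number of edges} of $\theta$ is
\[
K(\theta)=\sum_e\min(1,N_e).
\]

\begin{theorem}\label{T:penalty}
Let the groups be independent with an arbitrary law $P^*$. Let $0<\alpha\le1$ and $\Lambda=\kappa\log(nT)+\log(1/\alpha)$. There is an absolute constant $C$ such that the following hold with probability at least $1-\alpha-TP^*(\cG^c)$.

(a) Every $\theta$ with finite likelihood satisfies
\[
\cL(\theta)-\sum_t\log P^*(\Gt)\le C\Lambda-\frac T6h^2(P_\theta,P^*)-\frac12K(\theta).
\]

(b) If $P^*$ is a Hub Model, every MLE satisfies
\[
h^2(P_{\hat\theta},P^*)\le\frac{C\Lambda}{T},\qquad K(\hat\theta)\le C\Lambda,\qquad|E(\hat\theta)|\le Cs\Lambda.
\]
\end{theorem}

A hub with many false edges wastes probability on groups that cannot occur. The proof uses this waste to pay for raising all small entries of a row to one common value, after which only $O(\kappa)$ parameters remain. Splitting a row at its largest entries is a device from compressed sensing \cite{CRT}, and Step 3 is the usual bracketing bound for likelihood ratios \cite{WS}.

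\begin{proof}
\textbf{Step 1: an envelope.} Fix $\theta$. Let $H_x$ consist of $V_x$ and the $5D_x$ nodes $y\notin V_x$ with the largest $A_{xy}$, or all nodes if fewer remain. Then $|H_x|\le6D_x$. Put
\[
a_x=\max_{y\notin H_x}A_{xy},\qquad q_x=\prod_{y\notin H_x}(1-A_{xy}),\qquad j_x(g)=|g\setminus H_x|,
\]
with $a_x=0$ if $H_x=V$. Let $Q_x(g)$ be $P_x(g)$ with the factors for $y\notin H_x$ omitted. We claim that for every $j\ge0$,
\begin{equation}\label{E:key}
\sum_{g\in\cG:\,j_x(g)=j}Q_x(g)\le\binom{D_x}{j}\exp(-4a_xD_x).
\end{equation}

Classify the groups $g\in\cG$ containing $x$ by $g_0=g\cap V_x$. The set $J=\{k\in g_0:g_0\subseteq V_k\}$ is a clique of size at most $s$ that contains $x$. It also contains every $k$ with $k\in g\subseteq V_k$. Hence $g$ lies in $U=\bigcup_{k\in J}V_k$, which depends only on $g_0$ and has at most $D_x$ nodes.

Given $g_0$, there are at most $\binom{D_x}{j}$ choices of $g\setminus H_x$. The factors of $Q_x$ for $H_x\setminus V_x$, summed over the possible memberships, give at most $\prod_{y\in H_x\setminus U}(1-A_{xy})$. If $a_x>0$, this product has at least $4D_x$ factors, each at most $1-a_x$. The factors for $V_x$ sum over $g_0$ to at most one. This proves \eqref{E:key}.

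Define three functions that vanish outside $\cG$ and are given on $\cG$ by
\[
B_0=\sum_{x:\,j_x=0}\rho_xq_xQ_x,\qquad
B_1=\sum_{x:\,j_x\ge1}\rho_x(2a_x)^{j_x}Q_x,\qquad
B_2=\frac1T\sum_{x:\,j_x\ge1}j_xa_x^{j_x-1}Q_x,
\]
where $0^0=1$. Let $B=B_0+B_1+B_2$. We have $P_x\le a_x^{j_x}Q_x$, and $P_x=q_xQ_x$ when $j_x=0$. Thus on $\cG$,
\begin{equation}\label{E:dom}
B_0\le P_\theta\le\sum_x\rho_x2^{j_x}P_x\le B_0+B_1.
\end{equation}
By \eqref{E:key} and the binomial theorem,
\begin{equation}\label{E:mass}
|B_0|+2|B_1|\le\sum_x\rho_x(1+4a_x)^{D_x}\exp(-4a_xD_x)\le1,\qquad|B_2|\le\frac\kappa T.
\end{equation}

\textbf{Step 2: a finite family.} Given the sets $H_x$, the function $B$ is a polynomial with nonnegative coefficients in the numbers
\[
\rho_x,\quad q_x,\quad a_x,\quad A_{xy},\quad 1-A_{xy}\qquad(x\in V,\ y\in H_x\setminus\{x\}).
\]
We treat them as separate variables; there are at most $13\kappa$. Let $m(\eta)$ be the value of $|B|$ after $\eta\ge0$ is added to each. The function $m$ is convex.

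For $\eta=1/n$, the proof of \eqref{E:key} gives the same bound multiplied by $\exp(2)$. Since $D_x\le n$, it follows that $m(1/n)\le C_0n^2$ for an absolute integer $C_0$. By convexity, $m(\eta)-m(0)\le1/T$ for $\eta=1/(C_0n^3T)$. Rounding each variable up to a multiple of this $\eta$ produces a function $\tilde B$ with
\[
\tilde B\ge B,\qquad|\tilde B|\le|B|+1/T.
\]
As $\theta$ varies, the number of possible $\tilde B$ is at most $n^{5\kappa}(1+1/\eta)^{13\kappa}\le(nT)^{C\kappa}$.

\textbf{Step 3: a uniform bound.} For each member of this family,
\[
\EE\prod_t\sqrt{\frac{\tilde B(\Gt)}{P^*(\Gt)}}
=\Big(\sum_g\sqrt{\tilde B(g)P^*(g)}\Big)^T
\le\exp\Big\{\frac T2\big(|\tilde B|-1-h^2(\tilde B,P^*)\big)\Big\}.
\]
Apply Markov's inequality and a union bound. With the stated probability, all groups lie in $\cG$ and every $\tilde B$ satisfies
\begin{equation}\label{E:markov}
\sum_t\log\frac{\tilde B(\Gt)}{P^*(\Gt)}\le T\big(|\tilde B|-1-h^2(\tilde B,P^*)\big)+C\Lambda.
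\end{equation}

Put $\Delta=1-|B_0|-|B_1|$. By \eqref{E:mass}, $\Delta\ge|B_1|$ and $|\tilde B|-1\le-\Delta+2\kappa/T$. Both $P_\theta$ and $\tilde B$ dominate $B_0$, so
\[
h^2(P_\theta,\tilde B)\le\sum_g|P_\theta(g)-\tilde B(g)|\le1+|\tilde B|-2|B_0|\le3\Delta+2\kappa/T.
\]
Hence $h^2(P_\theta,P^*)\le6\Delta+4\kappa/T+2h^2(\tilde B,P^*)$. Substituting in \eqref{E:markov} gives, for all $\theta$,
\begin{equation}\label{E:master}
\sum_t\log\frac{B(\Gt)}{P^*(\Gt)}\le C\Lambda-\frac T6h^2(P_\theta,P^*).
\end{equation}

\textbf{Step 4: effective edges.} Call a pair $xy$ \textit{outer} if $y\notin H_x$ and $x\notin H_y$. At most $6\kappa$ pairs are not outer. By \eqref{E:dom} and Jensen's inequality,
\[
\sum_t\log\frac{B(\Gt)}{P_\theta(\Gt)}\ge(\log2)\sum_{t,x}r_{tx}\,j_x(\Gt)\ge\frac12\sum_{e\text{ outer}}N_e\ge\frac12K(\theta)-3\kappa.
\]
Subtracting this from \eqref{E:master} proves (a). In the setting of (b), the left side of (a) is nonnegative at an MLE, which gives the first two bounds.

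\textbf{Step 5: all edges.} Now let $\theta$ be an MLE. If an edge $xy$ has $A_{xy}>1/2$, then by \eqref{E:EM} one of its ends, say $x$, satisfies
\[
\sum_{t:\,y\in\Gt}r_{tx}>\frac12\sum_tr_{tx}.
\]
Groups have at most $s$ members, so for each $x$ this holds for fewer than $2s$ nodes $y$. There are therefore at most $2ns$ such edges.

It remains to count the set $F'$ of outer edges with $A_e\le1/2$. Put $u_t=\sum_{e\in F'}n_{te}/N_e$, so that $|F'|=\sum_tu_t$. If $e=xy\in F'$ lies in $\Gt$, then $N_e\ge T\rho_xA_{xy}$ and $P_x\le A_{xy}a_x^{j_x-1}Q_x$ at $\Gt$. Hence
\[
\frac{r_{tx}}{N_e}\le\frac{a_x^{j_x-1}Q_x(\Gt)}{TP_\theta(\Gt)}.
\]
For each $x$ there are at most $j_x$ such $y$, so $u_t\le B_2(\Gt)/P_\theta(\Gt)$. By \eqref{E:dom}, \eqref{E:master} and maximality,
\begin{equation}\label{E:logu}
\sum_t\log(1+u_t)\le\sum_t\log\frac{B(\Gt)}{P_\theta(\Gt)}\le C\Lambda.
\end{equation}

Finally we bound $u_t$. Edges with $N_e\ge1/2$ contribute at most $2(s-1)$. An edge $e\in F'$ inside $\Gt$ with $N_e<1/2$ has, in the notation of Theorem \ref{T:data},
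\[
\operatorname{Var}Z_{te}=\frac{n_{te}(1-n_{te})(1-A_e)}{N_e}\ge\frac{n_{te}}{4N_e}.
\]
By \eqref{E:trace}, these edges contribute at most $4(s-1)$. Thus $1+u_t\le6s$, and
\[
u_t\le(1+u_t)\log(1+u_t)\le6s\log(1+u_t).
\]
Together with \eqref{E:logu}, this gives $|F'|\le Cs\Lambda$.
\end{proof}

\paragraph{Remarks}
\begin{enumerate}
\item For a Hub Model $\theta^*$ we may take the graph $E(\theta^*)$ and $s=n$, so that $P^*(\cG^c)=0$. With $\alpha=1/T$, \eqref{E:kappa} gives
\[
\EE h^2(P_{\hat\theta},P^*)\le C\omega\,n(D+1)\log(nT)/T.
\]
\item Part (a) applies to every parameter, including any output of the EM algorithm. Its proof does not use symmetry, so it also covers the asymmetric model of \cite{ZBW}.
\end{enumerate}

\subsection{Optimal Rates}

When groups are typically small, no bound on the clique number is needed and the rate passes to the matrix $A$. Define the loss
\[
\ell(\theta,\theta^*)=\sum_x\rho_x^*\min\Big\{1,\sum_{y\ne x}\Big(\sqrt{A_{xy}}-\sqrt{A^*_{xy}}\Big)^2\Big\}.
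\]

\begin{corollary}\label{C:rate}
Let $D\ge1$ and $0<\delta\le1/2$. Consider the parameters $\theta^*$ with maximum degree at most $D$ and $\prod_{y\ne x}(1-A^*_{xy})\ge\delta$ for all $x$. In both losses $h^2$ and $\ell$, the risk of the MLE is at most
\[
C_\delta\,nD\log^2(nT)/T.
\]
If $n$ is even, $D\le n/2$ and $T\ge nD$, every estimator has worst case risk at least $c\,nD/T$ in both losses, where $c>0$ is absolute. The lower bound holds on a known triangle-free graph, even if the hubs are observed.
\end{corollary}

\begin{proof}
The row sums of $A^*$ are at most $\log(1/\delta)$, so $\EE2^{|G|-1}\le1/\delta$ for a random group $G$. Theorem \ref{T:penalty} with $s=\lceil\log_2(T^2/\delta)\rceil$ and $\alpha=1/T$ gives the upper bound for $h^2$.

Write $p_g=P_\theta(g)$, $p^*_g=P^*(g)$ and $d_g=\sqrt{p_g}-\sqrt{p_g^*}$, and abbreviate $\{x\}$ and $\{x,y\}$ to $x$ and $xy$. Let $\sigma=p_x+p_y+p_{xy}$. By \eqref{E:pair},
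\[
\sqrt\sigma\Big(\sqrt{A_{xy}}-\sqrt{A^*_{xy}}\Big)=d_{xy}-\sqrt{A^*_{xy}}\big(\sqrt\sigma-\sqrt{\sigma^*}\big).
\]
Since $(\sqrt\sigma-\sqrt{\sigma^*})^2\le d_x^2+d_y^2+d_{xy}^2$, we get
\[
p_x\Big(\sqrt{A_{xy}}-\sqrt{A^*_{xy}}\Big)^2\le4d_{xy}^2+2A^*_{xy}(d_x^2+d_y^2).
\]
Sum over $x$ and $y$, and use $\delta\rho_x^*\le p_x^*\le2p_x+2d_x^2$. This shows that $\ell\le C_\delta h^2$.

For the lower bound, take a $D$-regular bipartite graph, uniform $\rho$, and $A_e=(1\pm\epsilon)/(4D)$ on its edges, where $\epsilon^2=nD/(4T)$. Two parameters that differ in $k$ signs have $\ell\ge k/(8T)$, and hence $h^2\ge ck/T$. If they differ in one sign, the Kullback--Leibler divergence between the samples, hubs included, is at most $CT\epsilon^2/(nD)\le C$. The square roots of both losses satisfy the triangle inequality here. Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, applied to the $nD/2$ signs, gives the claim.
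\end{proof}

The same choice of $s$ and $\alpha$ shows that in this class the MLE has at most $C_\delta nD\log^3(nT)$ edges with probability at least $1-2/T$. By comparison, on a $D$-regular graph without short cycles the number of co-occurring pairs grows to order $nD^2$.

\section{EXACT RECOVERY}

When a parameter lies on the boundary of a regular model, its score has mean zero and the estimate fails to vanish with probability bounded away from zero. The Hub Model behaves differently. Consider the path $1-2-3$ with three leaders and fractional edges. The only impossible group is $\{1,3\}$. The expected score of $A_{13}$ at the truth is therefore
\[
-\frac{\partial P_\theta(\{1,3\})}{\partial A_{13}}=-P^*(\{1\})-P^*(\{3\})<0.
\]
The likelihood pushes the false entry to zero as an $L_1$ penalty would. To use this in a large network, we must show that the global maximizer is accurate near every node.

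\begin{theorem}\label{T:exact}
For every $D\ge1$ and $\delta>0$ there are $C_*$ and $\gamma\in(0,1)$ with the following property. Suppose that $E^*=E(\theta^*)$ has maximum degree at most $D$, that $\delta\le A_e^*\le1-\delta$ on $E^*$, and that $\delta\le n\rho_x^*\le1/\delta$ for every leader. Let $\dist$ be the graph distance in $E^*$, and put
\[
\Gamma=\max_z\sum_y\gamma^{\dist(z,y)}.
\]
If $0<\alpha\le1/2$ and $T\ge C_*n\sqrt\Gamma\log(n/\alpha)$, then with probability at least $1-\alpha$ every MLE has the same edges and the same leaders as $\theta^*$.
\end{theorem}

\begin{proof}
Constants $c$ and $C$ depend only on $D$ and $\delta$. Put $\epsilon=\sqrt{n\log(n/\alpha)/T}$. By taking $C_*$ large, we can make both $\epsilon$ and $\epsilon^4\Gamma$ as small as we like. Let $L^*$ be the set of true leaders, and let $V(z,r)$ be the ball of radius $r$ about $z$. In $\theta^*$ and in $\hat\theta$, we set the irrelevant entries between non-leaders to zero.

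\textbf{Step 1: a local objective.} Put $\lambda_x=n\rho_x$, and let
\[
p_g=\sum_x\lambda_xP_x(g),\qquad f_g=\frac nT\,\#\{t:\Gt=g\},\qquad\Phi=\sum_g(p_g-f_g\log p_g).
\]
We allow any $\lambda\ge0$. Minimizing $\Phi$ over the scale of $\lambda$ restores $\sum_x\lambda_x=n$, so every MLE minimizes $\Phi$.

By \eqref{E:EM}, $\hat A_{xy}=0$ unless $x$ and $y$ co-occur. We therefore keep only the entries with $\dist(x,y)\le2$. We also keep only the groups that lie within distance two of one of their members, since $p_g=0$ for the others. Each node is in at most $C$ of the groups kept. Say that $\lambda_x$ and all $A_{xy}$ are \textit{attached} to $x$. Then $p_g$ is a polynomial in at most $C$ coordinates, all attached to members of $g$.

Let $\cG^*=\{g:p_g^*>0\}$. On this set $c\le p_g^*\le C$, and outside it $f_g=0$. By Bernstein's inequality, with probability at least $1-\alpha/2$ we have $|f_g-p_g^*|\le C\epsilon$ for all $g$. Equations \eqref{E:EM} give
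\[
f_{\{x\}}\le\hat\lambda_x\le\sum_{g\ni x}f_g,\qquad
(\hat\lambda_x+\hat\lambda_y)\hat A_{xy}\ge f_{\{x,y\}},\qquad
(\hat\lambda_x+\hat\lambda_y)(1-\hat A_{xy})\ge f_{\{x\}}.
\]
Hence $\hat\theta$ lies in a box $\cB$ of the form
\[
\lambda_x\le C\ \ (x\in V),\qquad\lambda_x\ge c,\ A_{xy}\le1-c\ \ (x\in L^*),\qquad A_e\ge c\ \ (e\in E^*).
\]
We take $c\le\delta/2$ and $C\ge2/\delta$ here. On $\cB$ we have $c\le p_g\le C$ for all $g\in\cG^*$.

\textbf{Step 2: local comparisons.} Call $\lambda_x$ for $x\in L^*$ and $A_e$ for $e\in E^*$ the \textit{regular} coordinates, and let $\nabla$ be the gradient in them. The \textit{null} coordinates are $\lambda_x$ for $x\notin L^*$, and $A_e$ for pairs $e\notin E^*$ that meet $L^*$. The remaining entries appear in $p_g$ only in products with a null $\lambda_x$.

Let $\theta^\circ\in\cB$ vanish outside the regular coordinates. For $\theta\in\cB$, let $v$ be the regular part of $\theta-\theta^\circ$. Define
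\[
W_x=\sum_{i\text{ regular}}v_i^2+\sum_{i\text{ null}}\theta_i,
\]
where both sums run over the coordinates attached to $x$. Put $W_g=\sum_{x\in g}W_x$ and
\[
\phi_g=\begin{cases}p_g-p_g^\circ-p_g^\circ\log(p_g/p_g^\circ)&g\in\cG^*,\\ p_g&g\notin\cG^*.\end{cases}
\]
We claim that
\begin{equation}\label{E:compare}
0\le\phi_g\le CW_g,\qquad W_x\le C\sum_{g\subseteq V(x,2)}\phi_g.
\end{equation}

For $g\in\cG^*$, the quantity $\phi_g$ is within constant factors of $(p_g-p_g^\circ)^2$, and
\begin{equation}\label{E:taylor}
p_g-p_g^\circ=\nabla p_g^\circ\cdot v+O(W_g).
\end{equation}
For $g\notin\cG^*$, the polynomial $p_g$ vanishes when the null coordinates do. This proves the first bound. In both cases $(p_g-p_g^\circ)^2\le C\phi_g$.

For the second bound, consider each kind of coordinate.
\begin{itemize}
\item A hub $x\notin L^*$ produces a group disjoint from $L^*$ with probability at least $c$. Such groups are outside $\cG^*$, which bounds $\lambda_x$.
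\item If $xy$ meets $L^*$, the bracket in \eqref{E:pair}, multiplied by $n$, is at least $c$. For $xy\notin E^*$ this gives $A_{xy}\le C\phi_{\{x,y\}}$. For $xy\in E^*$ it gives
\[
(A_{xy}-A^\circ_{xy})^2\le C(\phi_{\{x\}}+\phi_{\{y\}}+\phi_{\{x,y\}}).
\]
\item For $x\in L^*$, use these bounds and $\lambda_x=p_{\{x\}}/\prod_{y\ne x}(1-A_{xy})$.
\end{itemize}

\textbf{Step 3: the reference point.} We obtain $\theta^\circ$ by one Fisher scoring step from the truth. Let
\[
\mathcal I=\sum_{g\in\cG^*}\frac{\nabla p_g^*(\nabla p_g^*)^{\top}}{p_g^*},\qquad b(\theta)=\sum_{g\in\cG^*}\frac{f_g-p_g}{p_g}\nabla p_g.
\]
Sum the second bound in \eqref{E:compare} over $x$, with $\theta^\circ=\theta^*$ and $\theta=\theta^*+v$, and let $v\to0$. This shows that $\mathcal I\succeq cI$.

Put $v^\circ=\mathcal I^{-1}b(\theta^*)$. Then $v_i^\circ=\sum_g(f_g-p_g^*)\psi_i(g)$, where $\psi_i(g)=(\mathcal I^{-1}\nabla p_g^*)_i/p_g^*$ on $\cG^*$. These functions satisfy
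\[
|\psi_i(g)|\le C,\qquad\sum_gp_g^*\psi_i(g)^2=(\mathcal I^{-1})_{ii}\le C.
\]
By Bernstein's inequality, $\|v^\circ\|_\infty\le C\epsilon$ with probability at least $1-\alpha/2$.

From now on $\theta^\circ=\theta^*+v^\circ$, which lies in $\cB$. Each coordinate of $b$ is a sum of at most $C$ terms, each depending on at most $C$ coordinates. A Taylor expansion gives $b(\theta^\circ)=b(\theta^*)-\mathcal Iv^\circ+O(\epsilon^2)$ in every coordinate. Therefore
\[
\|b(\theta^\circ)\|_\infty\le C\epsilon^2,\qquad|f_g-p_g^\circ|\le C\epsilon.
\]
Expanding $\log(p_g/p^\circ_g)$ by \eqref{E:taylor}, we find that on $\cB$
\begin{equation}\label{E:expand}
\Phi(\theta)-\Phi(\theta^\circ)=\sum_g(\phi_g+R_g)-b(\theta^\circ)\cdot v,\qquad|R_g|\le C\epsilon W_g.
\end{equation}
Here $R_g$ depends only on coordinates attached to members of $g$.

\textbf{Step 4: accuracy at every node.} We use the hole-filling argument from elliptic regularity \cite{Widman}. Fix a node $z$, and put $\cW_r=\sum_{x\in V(z,r)}W_x(\hat\theta)$. Form $\tilde\theta\in\cB$ from $\hat\theta$ by giving every coordinate attached to $V(z,r)$ its value in $\theta^\circ$. Then $W_x(\tilde\theta)$ is zero on $V(z,r)$ and at most $W_x(\hat\theta)$ elsewhere.

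Only the groups that meet $V(z,r+2)$ are affected, and they lie in $V(z,r+6)$. Since $\Phi(\hat\theta)\le\Phi(\tilde\theta)$, \eqref{E:compare} and \eqref{E:expand} give
\[
c\,\cW_r\le C(\cW_{r+6}-\cW_r)+C\epsilon\,\cW_{r+6}+C\epsilon^2\sqrt{|V(z,r)|\,\cW_r}.
\]
For small $\epsilon$, this implies $\cW_r\le C_1(\cW_{r+6}-\cW_r)+C\epsilon^4|V(z,r)|$. Define $\gamma$ by $\gamma^6=C_1/(1+C_1)$. Then
\[
\cW_r\le\gamma^6\,\cW_{r+6}+C\epsilon^4|V(z,r)|.
\]
The sequence $\cW_r$ is bounded, so iteration from $r=0$ yields
\[
W_z(\hat\theta)\le C\epsilon^4\sum_{j\ge0}\gamma^{6j}|V(z,6j)|\le C\epsilon^4\Gamma.
\]
This holds for every $z$. Given any fixed $\eta>0$, we can therefore choose $C_*$ so that $f_g\le(1+\eta)\hat p_g$ for all $g\in\cG^*$.

\textbf{Step 5: exact zeros.} All quantities are now evaluated at $\hat\theta$. For $x\notin L^*$ we saw that $P_x(\cG^*)\le1-c$. By \eqref{E:EM},
\[
\lambda_x=\sum_{g\in\cG^*}\frac{f_g}{p_g}\lambda_xP_x(g)\le(1+\eta)(1-c)\lambda_x.
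\]
For a null entry $A_{xy}$ with $x\in L^*$, the group $\{x,y\}$ is outside $\cG^*$. By \eqref{E:pair}, $p_{\{x,y\}}\ge A_{xy}\,p_{\{x\}}\ge c(\lambda_x+\lambda_y)A_{xy}$. Hence \eqref{E:EM} gives
\begin{align*}
(\lambda_x+\lambda_y)A_{xy}&=\sum_{g\in\cG^*:\,x,y\in g}\frac{f_g}{p_g}\big(\lambda_xP_x(g)+\lambda_yP_y(g)\big)\\
&\le(1+\eta)\big[(\lambda_x+\lambda_y)A_{xy}-p_{\{x,y\}}\big]\\
&\le(1+\eta)(1-c)(\lambda_x+\lambda_y)A_{xy}.
\end{align*}
With $\eta\le c$, all null coordinates must vanish. The regular coordinates are positive because $\hat\theta\in\cB$.
\end{proof}

\paragraph{Remarks}
\begin{enumerate}
\item Since $\Gamma\le n$, a sample of order $n^{3/2}\log n$ suffices for every graph of bounded degree. If the sizes of balls grow subexponentially, uniformly in $n$, then $\Gamma$ is bounded and order $n\log n$ suffices. This includes all subgraphs of a lattice of fixed dimension.
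\item No method can improve the order $n\log n$. Split the nodes into pairs, take $\rho$ uniform, and give each pair strength $0$ or $1/2$ by a fair coin. If $T\le\frac14n\log n$, the number of pairs that lead no group tends to infinity in probability, and the data say nothing about their coins.
\item The sums in Step 5 are the numerators of the EM updates. Near the truth, each iteration thus shrinks every false entry by a fixed factor. This is the drift to zero observed in \cite{ZW}.
\end{enumerate}

\section{DISCUSSION}

\subsection{Large Groups and Large Degrees}

The bound on $|E(\hat\theta)|$ in Theorem \ref{T:penalty} exceeds the bound on $K(\hat\theta)$ by a factor $s$. It comes from edges whose expected number of uses is far below one. We do not know whether this factor, or the clique factor in \eqref{E:kappa}, is necessary. Also, $\kappa$ can be of order $n^2$ when one node is adjacent to most others. For such networks only Theorem \ref{T:data} gives a useful count.

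\subsection{Rapid Growth and Computation}

For graphs whose balls grow exponentially, Theorem \ref{T:exact} leaves a gap between $n\log n$ and $n^{3/2}\log n$. Closing it requires knowing whether small errors at distant nodes can accumulate at a single node. The statistical guarantees concern the global maximizer or, in Theorem \ref{T:penalty}(a), any parameter of high likelihood. We have not proved that the EM algorithm reaches such a point from a random start.

\section{CONCLUSION}

Self-sparsity has two sources. The curvature of the likelihood limits the number of edges that each group can support, whatever the data. When the network is sparse, false edges also assign probability to groups that never occur, and the likelihood charges for them. For the networks covered by Theorems \ref{T:penalty} and \ref{T:exact}, these effects let the original estimator of the Hub Model succeed with far fewer groups than parameters and with no tuning.

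\end{document}
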